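# A Logistic Equation Proof of Convergence for an Output Equivariant Visual SLAM Observer

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant observers provide constant-gain solutions to Visual Simultaneous Localisation and Mapping (VSLAM). This paper gives a short proof of the convergence theorem of van Goor, Mahony, Hamel and Trumpf (2020) for their observer with bearing and inverse depth measurements. The assumptions are those of the original theorem: static landmarks, exact measurements, bounded outputs, and invertibility of the matrix in the pose innovation. For each landmark, the inverse depth ratio and the squared cosine of half the bearing error both satisfy a logistic equation. Its solution, together with the triangle inequality, gives almost global asymptotic and local exponential convergence up to a rigid-body transformation, with explicit constants. The proof uses no lifted trajectory, group error or Lyapunov argument.

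## 1 Introduction

Visual Simultaneous Localisation and Mapping (VSLAM) is the problem of recovering the pose of a robot and the positions of surrounding landmarks from camera measurements. Non-linear observers are attractive for this problem because their convergence can be guaranteed from nearly every initial estimate. The group $\mathbf{VSLAM}_n(3)$ was introduced for this purpose by van Goor *et al.* (2019). Work by van Goor *et al.* (2020) uses it to design a constant-gain observer for bearing and inverse depth measurements, and their Theorem 5.1 establishes almost global asymptotic and local exponential convergence.

Their proof, the only one known to the author, follows the design of the observer. It relies on two group actions, equivariance of the output, a lift of the kinematics, and a projection result of Mahony *et al.* (2013), and from these it obtains the dynamics of an error on the group. A Lyapunov function and the instability of the antipodal equilibria then give almost global convergence. A second estimate gives the exponential rate, and a final argument identifies the configurations at the equilibrium.

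Closed-form solutions are an established alternative in attitude problems. The bearing innovation considered here is the gradient innovation on the sphere (Lageman *et al.*, 2008). Markdahl *et al.* (2017, Propositions 4 and 6) derive a scalar equation for that flow, equivalent to the bearing equation used below, and solve the flow exactly. Berkane and Tayebi (2016) read the stability of the complementary filter on $\mathbf{SO}(3)$ from the linear dynamics of the Rodrigues vector, whose length is the tangent of half the error angle. The idea of solving the error equation is taken from these last two works. The range ratio and the frame alignment used below appear in van Goor *et al.* (2021), for a different, bearing-only observer. The linearity of the inverse depth error dynamics is implicit in van Goor *et al.* (2020).

In this paper, the theorem is proved, under its original assumptions, by differentiating two scalars per landmark directly along the observer equations. Both satisfy $\dot u=\kappa u(1-u)$, and they determine the landmark error through a single triangle. One integration therefore supplies existence of solutions, the exact exceptional set and the convergence rates. The resulting bounds apply to the landmark estimates at every time. None of the results cited above is used in the proof.

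## 2 Notation

A pose $P\in\mathbf{SE}(3)$ has rotation $R_P\in\mathbf{SO}(3)$ and translation $x_P\in\mathbb R^3$, and it acts on points by $P(p)=R_Pp+x_P$. For $\Omega,V\in\mathbb R^3$, let $\Omega^\times$ be the matrix of $w\mapsto\Omega\times w$, and write

$$
(\Omega^\times,V)^\wedge=\begin{pmatrix}\Omega^\times&V\\0&0\end{pmatrix}\in\mathfrak{se}(3).
$$

For a unit vector $y\in\mathrm S^2$, set $\Pi_y=I_3-yy^\top$. The only vector identity needed in the main proof is

$$
(a\times b)\times c=(a^\top c)\,b-(b^\top c)\,a. \tag{1}
$$

## 3 Problem formulation

A configuration $\Xi=(P,p_1,\dots,p_n)$ consists of a pose and $n$ landmarks $p_i\neq x_P$. The true configuration is defined for all $t\ge0$ and satisfies

$$
\dot P=PU,\qquad \dot p_i=0, \tag{2}
$$

where the velocity $U=(\Omega_U^\times,V_U)^\wedge$ is measured and continuous in time. The remaining measurements are the bearings, inverse depths and optical flows

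$$
y_i=\frac{R_P^\top(p_i-x_P)}{|p_i-x_P|},\qquad z_i=\frac1{|p_i-x_P|},\qquad \phi_i=\dot y_i .
$$

These definitions, together with $|y_i|=1$ and $\dot x_P=R_PV_U$, give

$$
p_i=x_P+R_P\frac{y_i}{z_i},\qquad y_i^\top\phi_i=0,\qquad \frac{\dot z_i}{z_i}=z_iy_i^\top V_U. \tag{3}
$$

The outputs are called *bounded* if they remain in a compact subset of the output space $(\mathrm S^2\times\mathbb R^+)^n$, that is, if $0<\underline z\le z_i(t)\le\overline z$ for all $i$ and $t$. Remark 4.3 treats the weaker reading in which only $\overline z$ is given.

### 3.1 Observer kinematics

The observer of van Goor *et al.* (2020) is written here in components. Its state is

$$
\hat X=(\hat A,(\hat Q_i,\hat a_i)_i)\in\mathbf{VSLAM}_n(3)=\mathbf{SE}(3)\times(\mathbf{SO}(3)\times\mathbb R^+)^n .
$$

Fix an origin configuration $\Xi^\circ=(P^\circ,p_i^\circ)$ with outputs $(y_i^\circ,z_i^\circ)$. The configuration estimate $\hat\Xi=\Upsilon(\hat X,\Xi^\circ)=(\hat P,\hat p_i)$ is defined by

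$$
\hat P=P^\circ\hat A,\qquad \hat p_i=x_{\hat P}+R_{\hat P}\frac{\hat y_i}{\hat z_i},\qquad\text{where}\quad \hat y_i=\hat Q_i^\top y_i^\circ,\quad \hat z_i=\hat a_iz_i^\circ. \tag{4}
$$

The output error is $(e_{y_i},e_{z_i})=(\hat Q_iy_i,\;z_i/\hat a_i)$. For positive gains $k_{Q_i},k_{a_i},k_A$, the observer equations are

$$
\dot{\hat Q}_i=\hat Q_i(\phi_i\times y_i)^\times+k_{Q_i}(e_{y_i}\times y_i^\circ)^\times\hat Q_i, \tag{5}
$$

$$
\dot{\hat a}_i=\hat a_i\left(z_iy_i^\top V_U+k_{a_i}\frac{e_{z_i}-z_i^\circ}{e_{z_i}}\right), \tag{6}
$$

$$
\dot{\hat A}=\hat A\left(U+k_A(\Omega_\Delta^\times,V_\Delta)^\wedge\right), \tag{7}
$$

where

$$
\begin{pmatrix}\Omega_\Delta\\V_\Delta\end{pmatrix}
=M^{-1}\sum_{i=1}^n\begin{pmatrix}-\hat y_i^\times\phi_i\\-\hat z_i\phi_i\end{pmatrix}-\begin{pmatrix}\Omega_U\\V_U\end{pmatrix},
\qquad
M=\sum_{i=1}^n\begin{pmatrix}\Pi_{\hat y_i}&\hat z_i\hat y_i^\times\\-\hat z_i\hat y_i^\times&\hat z_i^2\Pi_{\hat y_i}\end{pmatrix}.
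$$

The original initialisation is $\hat X(0)=\mathrm{id}$, so that $\hat\Xi(0)=\Xi^\circ$. Any initial value is allowed below.

### 3.2 Configuration error

The transformation $S(t)=\hat PP^{-1}\in\mathbf{SE}(3)$ carries the true pose exactly to the estimated pose. The remaining error lies in the landmarks and is measured by

$$
d=\max_i|\hat p_i-S(p_i)| .
$$

Thus $d=0$ precisely when $\hat\Xi$ and $\Xi$ differ by a rigid-body transformation, and convergence up to an element of $\mathbf{SE}(3)$ means $d\to0$. Let

$$
\varepsilon_i=z_i\,|\hat p_i-S(p_i)|
$$

be the error of landmark $i$ relative to its range, and let $\theta_i\in[0,\pi]$ be the angle between $\hat y_i$ and $y_i$.

## 4 Observer convergence

Part (c) of the following result is the theorem of van Goor *et al.* (2020). Parts (a) and (b) are a quantitative form that needs no bound on the outputs.

**Theorem 4.1.** *Consider the system (2) and the observer (5)–(7), and assume that $M$ remains invertible along the solution. Let $k$ be the smallest of the gains $k_{Q_i},k_{a_i}$. Then the solution exists for all $t\ge0$, and the following hold.*

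*(a) If $\theta_i(0)=\pi$, then $\theta_i\equiv\pi$. Otherwise*

$$
\varepsilon_i(t)\le\left|\frac{z_i(0)}{\hat z_i(0)}-1\right|\mathrm e^{-k_{a_i}t}+2\tan\frac{\theta_i(0)}2\;\mathrm e^{-k_{Q_i}t}.
$$

*(b) If $\varepsilon_i(0)<1$, then $\varepsilon_i(t)\le3\,\varepsilon_i(0)\,\mathrm e^{-kt}$.*

*(c) If the outputs are bounded, then $\hat\Xi$ converges to $\Xi$ almost globally asymptotically and locally exponentially, up to $S(t)\in\mathbf{SE}(3)$. Specifically, $d\to0$ for all initial estimates outside a set of measure zero, and*

$$
d(0)<1/\overline z\quad\Longrightarrow\quad d(t)\le3\,(\overline z/\underline z)\,d(0)\,\mathrm e^{-kt}.
$$

*Proof.* Equations (5) and (6) involve neither $\hat A$ nor the other landmarks. Fix one landmark, drop its index, and define

$$
\alpha=\frac{\hat z}{z}=\frac{z^\circ}{e_z},\qquad \beta=\cos^2\frac\theta2=\frac{1+e_y^\top y^\circ}{2}.
$$

By (3) and (6), $\dot\alpha/\alpha=\dot{\hat a}/\hat a-\dot z/z=k_a(1-\alpha)$. By (1) and (3), $(\phi\times y)\times y=-\phi$. The optical flow therefore cancels when $e_y=\hat Qy$ is differentiated using (5), leaving

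$$
\dot e_y=k_Q(e_y\times y^\circ)\times e_y=k_Q(y^\circ-\cos\theta\,e_y).
$$

Hence $\dot\beta=\tfrac12k_Q\sin^2\theta$, and

$$
\dot\alpha=k_a\,\alpha(1-\alpha),\qquad \dot\beta=2k_Q\,\beta(1-\beta). \tag{8}
$$

A solution of $\dot u=\kappa u(1-u)$ either vanishes identically or never vanishes. In the second case $w=1/u-1$ satisfies $\dot w=-\kappa w$. Now $\alpha>0$, while $\beta=0$ means $\theta=\pi$, and otherwise $1/\beta-1=\tan^2(\theta/2)$. So either $\theta\equiv\pi$ or the second of the following identities holds, and the first holds in both cases:

$$
\frac1{\alpha(t)}-1=\left(\frac1{\alpha(0)}-1\right)\mathrm e^{-k_at},\qquad \tan\frac{\theta(t)}2=\tan\frac{\theta(0)}2\;\mathrm e^{-k_Qt}. \tag{9}
$$

In particular $\alpha$ stays between $\alpha(0)$ and $1$, so $\hat a=\alpha z/z^\circ$ cannot reach $0$ or $\infty$ in finite time. Since $\mathbf{SO}(3)$ is compact and (7) is linear in $\hat A$ with continuous coefficients, the solution exists for all $t\ge0$.

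By (3), $S(p)=x_{\hat P}+R_{\hat P}\,y/z$. Subtracting this from (4) and applying the triangle inequality gives

$$
\varepsilon=\left|\frac{\hat y}{\alpha}-y\right|\le\left|\frac1\alpha-1\right|+|\hat y-y|=\left|\frac1\alpha-1\right|+2\sin\frac\theta2. \tag{10}
$$

As $\sin(\theta/2)\le\tan(\theta/2)$, substituting (9) proves (a).

The first equality in (10) says that $\varepsilon$ is the distance from the unit vector $y$ to a point of norm $1/\alpha$ on the ray through $\hat y$. Thus $|1/\alpha-1|\le\varepsilon$. If $\varepsilon<1$, then $\theta$ is acute and $\tan(\theta/2)\le\sin\theta\le\varepsilon$. Using these two bounds at $t=0$ in (a) proves (b).

Finally, for bounded outputs, $\underline z\,d\le\max_i\varepsilon_i\le\overline z\,d$. So (b) gives the exponential estimate in (c), and (a) gives $d\to0$ unless $\theta_i(0)=\pi$ for some $i$. For each $\hat P(0)$, that condition confines $\hat p_i(0)$ to a ray in $\mathbb R^3$. The exceptional initial estimates therefore have measure zero. ∎

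**Remark 4.2.** The intermediate statements of the original analysis follow from the same calculation. One has $e_z-z^\circ=z^\circ(1/\alpha-1)$ and $|e_y-y^\circ|=2\sin(\theta/2)$. Hence (9) shows that the output error is almost globally asymptotically and locally exponentially stable at $(y^\circ,z^\circ)$, and that $e_y=-y^\circ$ is unstable.

The original theorem also writes the true state as $\Upsilon(X(t),\Xi^\circ)$, where $X$ solves the lifted kinematics and $\Upsilon(X(0),\Xi^\circ)=\Xi(0)$. The lifted kinematics are (5)–(7) with the gain terms removed. For such a solution, (8) gives $\alpha\equiv\beta\equiv1$ and (7) gives $P^\circ A\equiv P$, so $\Upsilon(X(t),\Xi^\circ)=\Xi(t)$. The two descriptions of the true state therefore agree.

**Remark 4.3.** Suppose that only $z_i\le\overline z$ is assumed. Parts (a) and (b) are unaffected, and (9) gives

$$
|\hat z-z|=z\,\alpha\left|\frac1\alpha-1\right|\le\overline z\,\max\{\alpha(0),1\}\left|\frac1{\alpha(0)}-1\right|\mathrm e^{-k_at}.
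$$

By (3), the outputs are coordinates for configurations modulo $\mathbf{SE}(3)$, so exponential convergence still holds in these coordinates, with the same exceptional set. If $V_U$ is bounded, the ranges grow at most linearly, and (a) gives $d\to0$ as well.

With no restriction on the growth of the ranges, $d$ need not tend to zero. Place three landmarks on an equilateral triangle, and let the robot recede along its axis with range proportional to $\mathrm e^{k_at}$. Take equal gains, $\theta_i(0)=0$ and equal ratios $\alpha_i(0)\ne1$. By (9), the range error $1/\hat z-1/z$ is a non-zero constant, which no rigid-body transformation removes.

The matrix $M$ is invertible in this example. Indeed, $M=\sum_iJ_i^\top J_i$ with $J_i=(\hat y_i^\times,\,-\hat z_i\Pi_{\hat y_i})$. A null vector $(\Omega,V)$ therefore satisfies $\Omega\times q_i+V=\mu_iq_i$ for some scalars $\mu_i$, where the points $q_i=\hat y_i/\hat z_i$ are non-collinear and of equal norm. Subtracting two of these equations and taking the inner product with $q_i-q_j$ gives $\mu_i+\mu_j=0$ for each pair. Hence every $\mu_i$ vanishes, and non-collinearity gives $\Omega=V=0$.

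## 5 Conclusion

This paper reduces the convergence analysis of the output equivariant VSLAM observer to the logistic equation and the geometry of one triangle per landmark. Under the original assumptions, this proves almost global asymptotic and local exponential convergence up to a rigid-body transformation. It also shows that convergence fails exactly when some estimated bearing starts opposite to the true one.
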